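# A Descent Method with the Optimal Deterministic Rate Exponent for Monotone Mixed Variational Inequalities with a Solution in a Given Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract** A descent method based on the auxiliary problem principle is given for monotone mixed variational inequalities in Hilbert space. Its iterates converge in norm under the assumptions of Zhang, Zhao and Wang, provided the auxiliary mapping is continuous and bounded on bounded sets. Suppose that a solution lies in a given bounded closed convex set $K$, and let $p(K)\le 2$ be the growth exponent of the sequential fat-shattering dimension of $K$. If the auxiliary mapping is Lipschitz, then for any $a<1/2+1/p(K)$ the method can be tuned to reach residue $O(N^{-a})$ with $N$ auxiliary problems. For every such $K$, no deterministic method has a larger exponent on the class of problems with a solution in $K$. The bounds count auxiliary problems and operator evaluations, not arithmetic operations.

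**Keywords** Auxiliary problem principle, descent method, mixed variational inequalities, oracle complexity, sequential fat-shattering dimension.

## 1 Introduction

The auxiliary problem principle was carried over from optimization to variational inequalities by Cohen$^{[1]}$. Zhang, Zhao and Wang$^{[2]}$ used it to build a descent method for monotone mixed variational inequalities, in which the auxiliary mapping need not be a gradient. Their main theorem asserts convergence of the iterates. It gives no rate, and its proof takes a norm cluster point of a bounded sequence, which is justified in finite dimension. Weak convergence of related schemes in Hilbert space was proved by Bùi and Combettes$^{[3]}$, who also gave a strongly convergent variant, and by Giselsson$^{[4]}$. For Lipschitz operators, a residue of order $1/N$ after $N$ evaluations is attained by anchoring$^{[5,6]}$ and by accumulative regularization$^{[7]}$. This order is optimal in infinite dimension when only the distance to a solution is known$^{[5]}$.

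A mixed variational inequality usually says more about its solutions, since they lie in the feasible set and in the domain of the convex term. Such information is known to help in particular cases. In finite dimension, cutting planes give complexity logarithmic in the accuracy$^{[8,9]}$. On the $\ell_1$-ball of $R^n$, Loginov, et al.$^{[10]}$ obtained a weak gap of order $N^{-2}\ln N\ln n$. For nonsmooth convex minimization, Bullins, et al.$^{[11]}$ related the complexity to fat-shattering dimensions, with upper bounds in terms of the sequential dimension of Rakhlin, Sridharan and Tewari$^{[12]}$.

In this paper we determine the best exponent for every bounded closed convex set $K$ known to contain a solution, with no compactness or symmetry assumption. We construct a norm convergent method from the auxiliary problem of [2]. For a Lipschitz auxiliary mapping it attains any exponent below $1/2+1/p(K)$, where $p(K)\in[0,2]$ is defined in Section 2. We then prove a matching lower bound for deterministic methods and each individual $K$. A suitable $K$ can always be read off from the problem, so no extra assumption on the solution is needed. For example, when the convex term is the total variation on a square, the exponent $1$ improves to any number below $3/2$.

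## 2 Preliminaries

Let $H$ be a real Hilbert space with closed unit ball $B$, and let $X\subset H$ be nonempty, closed and convex. Let $F:H\to H$ be continuous and monotone. Let $\phi:X\to R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, extended by $+\infty$ outside $X$. We seek $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle+\phi(x)-\phi(x^*)\ge0,\quad\forall x\in X,\tag{2.1}$$
and write $X^*$ for the solution set. Fix $\lambda>0$ and a continuous mapping $\Gamma:X\to H$ that is strongly monotone with modulus $\beta$. The auxiliary problem at $x\in X$ has a unique solution $\omega(x)\in X$, defined by
$$\langle\Gamma(\omega(x))-\Gamma(x)+\lambda F(x),y-\omega(x)\rangle+\lambda[\phi(y)-\phi(\omega(x))]\ge0,\quad\forall y\in X.\tag{2.2}$$
The residue $R(x)=x-\omega(x)$ vanishes exactly on $X^*$. Our standing assumptions are:

(H₁) $X^*\ne\emptyset$.

(H₂) For some $\alpha\in(0,\beta)$, $\lambda\|F(x)-F(\omega(x))\|\le\alpha\|R(x)\|$ for all $x\in X$.

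(H₃) $\Gamma$ is bounded on bounded sets.

The first two are those of [2], and the third is automatic in finite dimension.

After a translation, $0\in X$ and $\phi(0)<\infty$. A *localization set* is a closed convex set $K$ with $0\in K\subset B$ such that $\rho_*K\cap X^*\neq\emptyset$ for some $\rho_*\ge1$. We fix such a set. The method uses $K$ but not $\rho_*$. By (H₁) and convexity, both $B$ and
$$K_\phi=\{u\in X\cap B:\ \phi(u)\le\phi(0)+1\}$$
are always localization sets.

We collect some known results. Here $G$ is a standard Gaussian vector in $R^n$, $w(Q)=E\sup_{u\in Q}\langle G,u\rangle$, and $\|\cdot\|_Q$ is the norm with unit ball $Q$.

**Lemma 2.1** (i)$^{[13]}$ *If no point of a nonempty convex set $Y$ makes all of finitely many affine functions negative, then a convex combination of them is nonnegative on $Y$.*

(ii)$^{[14]}$ (Grünbaum's inequality) *A half-space whose boundary contains the centroid of an integrable log-concave function carries at most the fraction $1-1/e$ of its mass.*

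(iii)$^{[15]}$ *The standard Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.*

(iv)$^{[16]}$ *For nonempty compact convex $Q\subset R^n$, $(2\pi)^{-n/2}\int e^{-\operatorname{dist}^2(z,Q)/2}dz\le e^{w(Q)}$.*

(v)$^{[17]}$ *For each origin-symmetric convex body $Q\subset R^n$ there is a positive definite $S$ with $E\|G\|_{SQ}=1$ and $w(SQ)\le Cn\ln(en)$, where $C$ is absolute.*

The operator $T=\frac{\lambda}{\beta-\alpha}(F+\partial\phi)$ is maximal monotone$^{[18]}$, and its zero set is $X^*$. Put $J_h=(I+hT)^{-1}$ and
$$d(x)=\frac{\Gamma(x)-\Gamma(\omega(x))+\lambda[F(\omega(x))-F(x)]}{\beta-\alpha}.$$

**Lemma 2.2** *For $x\in X$, $d(x)\in T(\omega(x))$ and $\langle d(x),R(x)\rangle\ge\|R(x)\|^2$. The mappings $R$ and $d$ are bounded on bounded sets. If $\Gamma$ is $L_\Gamma$-Lipschitz, then $\|d(x)\|\le\kappa\|R(x)\|$ with $\kappa=(L_\Gamma+\alpha)/(\beta-\alpha)\geq 1$.*

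*Proof* The inclusion restates (2.2), and both inequalities follow from (H₂). For $x^*\in X^*$ we have $\langle d(x),\omega(x)-x^*\rangle\ge0$. Strong monotonicity and (H₂) then give
$$(\beta-\alpha)\|\omega(x)-x^*\|\le\|\Gamma(x)-\Gamma(x^*)\|+\alpha\|x-x^*\|.$$
Boundedness now follows from (H₃) and (H₂). ∎

An *$s$-tree of depth $m$* in $V\subset H$ is a complete binary tree with the following labels. Its $2^m$ leaves are points of $V$. Each inner node carries a vector $g\in B$ such that $\langle g,u^+-u^-\rangle\ge s$ for all leaves $u^+$ of its right subtree and $u^-$ of its left subtree. The largest depth, $\operatorname{fat}(V,s)$, is the sequential fat-shattering dimension$^{[12]}$ of $V$, with $\operatorname{fat}(\emptyset,s)=-1$.

Along a uniformly random path, the conditional means of the leaf form a martingale with increments of norm at least $s/2$. Hence
$$\operatorname{fat}(rB,s)\le4r^2/s^2,\tag{2.3}$$
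and so
$$p(K):=\limsup_{s\downarrow0}\frac{\ln(1+\operatorname{fat}(K,s))}{\ln(1/s)}\in[0,2].$$

The next lemma is a form of the construction of experts in [12]. A *rule* assigns numbers $a_1,\dots,a_n$ to each sequence $g_1,\dots,g_n\in B$, with $a_t$ depending only on $g_1,\dots,g_t$.

**Lemma 2.3** *Let $\emptyset\ne V\subset2B$ and $s>0$. There is a family of at most $(1+n(4/s+2))^{\operatorname{fat}(V,s)}$ rules such that, for every sequence and every $u\in V$, one of them satisfies $|a_t-\langle g_t,u\rangle|\le s$ for all $t\le n$.*

*Proof* For nonempty $W\subset V$ and $g\in B$, consider the slices $W_i=\{u\in W:is\le\langle g,u\rangle<(i+1)s\}$. Any two distinct slices with $\operatorname{fat}(W_i,s)=\operatorname{fat}(W,s)$ are adjacent, since otherwise $W$ would contain a deeper tree. So some number $a(W,g)$ is within $s$ of $\langle g,u\rangle$ on all such slices. Put $a(\emptyset,g)=0$.

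A rule is specified by a list of at most $\operatorname{fat}(V,s)$ pairs $(t,i)$ with distinct times $t$, where $i$ takes at most $4/s+2$ values. It starts with $W=V$. At a listed time it outputs $is$ and replaces $W$ by $W_i$. At other times it outputs $a(W,g_t)$.

Given $u$, list the slice containing $u$ whenever $a(W,g_t)$ errs by more than $s$. Each such step keeps $u$ in $W$ and lowers $\operatorname{fat}(W,s)$, so the list is admissible. ∎

Finally, we define a cutting game. Let $Y$ be nonempty, bounded, closed and convex, and let $\delta>0$. A position is a set $V\subset Y$. The player chooses $x\in Y$, the opponent answers with $g\in B$, and the new position is
$$V[x,g]=\{u\in V:\langle g,x-u\rangle\ge\delta\}.$$
The *value* of $V$ is the supremum of the numbers of rounds for which the opponent can keep the position nonempty. The empty set has value $-1$. Denote the value of $Y$ by $\operatorname{cut}(Y,\delta)$. If a nonempty $V$ has finite value, there is an $x\in Y$ such that every $V[x,g]$ has smaller value. We fix one such point and call it the *$\delta$-center* of $V$.

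## 3 Main Results

We first estimate the length of the cutting game and analyze a descent recursion. We then combine them into the method and prove its convergence, its rate and the lower bound. The rate is expressed through the condition
$$\operatorname{fat}(K,s)\le As^{-p},\quad\forall s>0.\tag{3.1}$$
It holds with some $A$ for $p=2$, and for every $p>p(K)$.

**Proposition 3.1** *Suppose that (3.1) holds with $0<p\le2$. Let $0<r\le2$, $0<\delta\le1$ and $L=\ln(e/\delta)$. Then every nonempty closed convex set $Y\subset K+rB$ satisfies*
$$\operatorname{cut}(Y,\delta)\le CL^3(\delta^{-p}+r^2\delta^{-2}),$$
*where $C$ depends only on $A$ and $p$.*

For $p\ge1$ the proof uses sequential symmetrization$^{[12]}$, and this case should be regarded as a version of the upper bound in [11]. For $p<1$ it combines the dimension-halving idea of Milman and Pisier$^{[19]}$ with a center-of-gravity method.

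*Proof* Constants $C$ depend only on $A$ and $p$.

*Case 1: $p\ge1$.* Suppose that $\operatorname{cut}(Y,\delta)\ge n\ge1$. Let $V$ have value at least $i+1$. For each $x\in Y$ there is an affine function $\ell(u)=\delta+\langle g,u-x\rangle$, with $g\in B$, such that $V\cap\{\ell\le0\}$ has value at least $i$. The weakly open sets $\{\ell>\delta/2\}$ cover the weakly compact set $Y$. By Lemma 2.1(i), there is a finitely supported distribution on these functions with
$$E\,\ell(u)\ge\delta/2,\quad\forall u\in Y.$$
All these functions are at most $7$ on $Y$.

Start from $V_0=Y$. In round $t=1,\dots,n$, draw $\ell_t^0,\ell_t^1$ independently from the distribution attached to $V_{t-1}$ and $i=n-t$. Select one of them by a fair coin and call it $\ell_t$. Call the other $\ell_t'$, and put $V_t=V_{t-1}\cap\{\ell_t\le0\}$.

Choose $u\in V_n$ as a function of $\ell_1,\dots,\ell_n$. Conditionally on these functions, $\ell'_t$ still has the distribution used in round $t$. Therefore
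$$E\sum_{t=1}^n\ell_t'(u)\ge n\delta/2.\tag{3.2}$$

Fix $s\in[\delta/16,2]$, and let $Z_s$ be the number of rounds with $\ell_t'(u)>4s$. Apply Lemma 2.3 to $K$ and to $rB$, for the sequence of gradients of $\ell_1^0,\ell_1^1,\dots,\ell_n^0,\ell_n^1$. Adding a rule of the first family, a rule of the second and the constant terms of the affine functions gives $N_s$ predictors. One of them predicts all the values $\ell_t^0(u),\ell_t^1(u)$ within $2s$. By (3.1) and (2.3),
$$2+\log_2N_s\le C(s^{-p}+r^2s^{-2})\ln(en/\delta).$$

For a fixed predictor, mark a round if at least one of its two predictions exceeds $2s$. This is decided before the coin is tossed. Thus, with probability at most $2^{-i}$, there are at least $i$ marked rounds and all predictions for the selected functions are at most $2s$. When $Z_s\ge i$, the accurate predictor has this property, because $\ell_t(u)\le0$ for all $t$. Hence $P(Z_s\ge i)\le N_s2^{-i}$, and $EZ_s\le2+\log_2N_s$. Now (3.2) gives
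$$\frac{n\delta}2\le\frac{n\delta}4+4\int_{\delta/16}^2EZ_s\,ds\le\frac{n\delta}4+C\Big(L\delta^{1-p}+\frac{r^2}{\delta}\Big)\ln\frac{en}\delta.$$
This bounds $n$ by a polynomial in $1/\delta$, so $\ln(en/\delta)\le CL$. The assertion follows.

*Case 2: $p<1$.* Let $E\subset H$ be a subspace of dimension $n$, and let $P_E$ be the projection onto it. Apply Lemma 2.3 to an orthonormal basis of $E$, with $s=(\ln(en)/n)^{1/p}$. It shows that $P_EK$ is covered by $C^n$ cubes of side $2s$. Hence $P_E(K-K)$ is covered by $C^{2n}$ cubes of side $4s$, and
$$\operatorname{vol}(P_E(K-K))^{1/n}\le C(\ln(en)/n)^{1/p}.\tag{3.3}$$

Suppose that each of $u_1,\dots,u_n\in K$ is farther than $\delta$ from the span of its predecessors. Then $\operatorname{conv}(0,u_1,\dots,u_n)$ has volume at least $(\delta/n)^n$, which contradicts (3.3) for large $n$. So $K\subset E_0+\delta B$ for a subspace $E_0$ spanned by finitely many points of $K$.

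Let $E\subset E_0$ have dimension $n\ge2$. Then $Q=P_E(K-K)$ is a symmetric convex body in $E$. Take $S$ from Lemma 2.1(v), and let $a_1\ge\dots\ge a_n$ be the eigenvalues of $S^{-1}$. Write $E=E'\oplus E''$, where $E'$ is spanned by the first $m=\lceil n/2\rceil$ vectors of a corresponding orthonormal eigenbasis.

By the inequalities of Jensen and Markov, $P_{E'}G\in2SQ$ with probability at least $1/2$. Hence $\operatorname{vol}(2SQ\cap E')\ge(2\pi)^{m/2}/2\ge1$, and $\operatorname{vol}(Q\cap E')\ge(a_m/2)^m$. Linear contractions do not increase $w$, so (3.3) for $E'$ yields
$$w(P_{E''}K)\le w(P_{E''}Q)\le a_mw(SQ)\le Cn^{1-1/p}\ln^{1+1/p}(en).$$

Start with $E=E_0$, and replace $E$ by $E'$ until its dimension is at most $k=\lceil\delta^{-p}L^2\rceil$. The dimensions decrease geometrically and $1-1/p<0$. Summing the last estimate gives an orthogonal decomposition $E_0=E_1\oplus E_2$ with
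$$\dim E_1\le k,\qquad w(P_{E_2}K)\le Ck^{1-1/p}\ln^{1+1/p}(ek)\le Ck\delta.$$

Let $Z$ be the sum of $P_{E_2}K$ and the cube $[-1,1]^{\dim E_1}\subset E_1$. Every point of $Y$ is within $r+\delta$ of $Z$. Put $\sigma=\delta/4$. On a finite-dimensional subspace $E\supset E_0$, consider the log-concave function
$$\pi(z)=(2\pi\sigma^2)^{-\dim E/2}\exp\big(-\operatorname{dist}^2(z,Z)/(2\sigma^2)\big).$$
By Lemma 2.1(iv), its mass is at most $(1+1/\sigma)^ke^{Ck\delta/\sigma}\le e^{CkL}$. Enlarging $E$ multiplies this function by a centered Gaussian density in the new variables. This changes neither the mass nor the centroid of a polyhedron with normals in $E$, so we may enlarge $E$ whenever needed.

The player proceeds as follows. Let $z_t$ be the centroid of the function restricted to
$$\{z:\langle g_i,z-z_i\rangle\le0,\ i<t\}.$$
If $\operatorname{dist}(z_t,Y)\ge\delta/2$, no round is played and $g_t$ is the unit vector along $z_t-P_Yz_t$. Otherwise the player chooses $P_Yz_t$, and $g_t$ is the answer.

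Suppose that the position contains a point $u$ after $t$ steps. Then $\langle g_i,z_i-u\rangle\ge2\sigma$ for all $i\le t$. The polyhedron therefore contains $u+W$, where
$$W=\{z:|\langle g_i,z\rangle|\le2\sigma,\ i\le t\}.$$
Our function dominates the Gaussian density with mean $P_Zu$ and covariance $\sigma^2I$. Translating a symmetric set by $v$ multiplies its centered Gaussian measure by at least $e^{-\|v\|^2/(2\sigma^2)}$. Parts (ii) and (iii) of Lemma 2.1 now give
$$e^{-(r+\delta)^2/(2\sigma^2)}(0.95)^t\le(1-1/e)^te^{CkL}.$$
Thus $t\le C(kL+r^2\delta^{-2})$, which proves the assertion. ∎

The descent recursion below uses the type of step size in [2]. Its moving anchor is a single-loop form of accumulative regularization$^{[7]}$. Given $c\in X$ and $h,\varepsilon>0$, put $x_0=c_0=c$ and $h_0=h$. As long as $\|R(x_t)\|>\varepsilon$, set
$$\begin{aligned}&q_t=d(x_t)+\frac{x_t-c_t}{h_t},\qquad\tau_t=\frac{\|R(x_t)\|^2}{2\|q_t\|^2},\qquad x_{t+1}=P_X(x_t-\tau_tq_t),\\&h_{t+1}=h_t-\frac{\tau_t}2,\qquad c_{t+1}=\frac{h_{t+1}}{h_t}c_t+\Big(1-\frac{h_{t+1}}{h_t}\Big)x_{t+1}.\end{aligned}\tag{3.4}$$

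**Proposition 3.2** *Let $r>0$, $\|c-J_hc\|\le r$ and $\varepsilon=4r/h$. Then (3.4) is well defined and stops at a point $x$ with $\|R(x)\|\le\varepsilon$ and $\|x-c\|\le2r$. If $\Gamma$ is Lipschitz, it takes at most $9\kappa^2h$ steps.*

*Proof* Put $s_t=h_t/h$, $z_t=J_{h_t}c_t$ and $v_t=(c_t-z_t)/h_t\in Tz_t$. We show by induction that $0<s_t\le1$ and
$$\|x_t-z_t\|\le s_t^2r,\qquad\|v_t\|\le(2-s_t)r/h,\qquad\|z_t-c\|\le(2-s_t)r.\tag{3.5}$$
These hold for $t=0$. Suppose that they hold at $t$ and that $\|R(x_t)\|>\varepsilon$. Then $\|v_t\|\le\|R(x_t)\|/2$. Since $q_t=d(x_t)-v_t+(x_t-z_t)/h_t$, Lemma 2.2 and monotonicity give
$$\langle q_t,x_t-z_t\rangle\ge\langle d(x_t)-v_t,R(x_t)\rangle+\frac{\|x_t-z_t\|^2}{h_t}\ge\frac{\|R(x_t)\|^2}2+\frac{\|x_t-z_t\|^2}{h_t}.$$
Thus $q_t\neq0$, and $-q_t$ is a descent direction for the distance to $z_t$. As $z_t\in X$,
$$\|x_{t+1}-z_t\|^2\le\Big(1-\frac{2\tau_t}{h_t}\Big)\|x_t-z_t\|^2-\frac{\tau_t}2\|R(x_t)\|^2.$$
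This forces $2\tau_t<h_t$, so $h_{t+1}>0$. Bernoulli's inequality gives $1-2\tau_t/h_t\le(s_{t+1}/s_t)^4$, and hence $\|x_{t+1}-z_t\|\le s_{t+1}^2r$.

Write $\Delta z=z_{t+1}-z_t$ and $\Delta v=v_{t+1}-v_t$. By (3.4) and monotonicity,
$$\Delta z+h_{t+1}\Delta v=(1-s_{t+1}/s_t)(x_{t+1}-z_t),\qquad\langle\Delta z,\Delta v\rangle\ge0.$$
Both $\|\Delta z\|$ and $h\|\Delta v\|$ are therefore at most $(s_t-s_{t+1})r$. Also $\|\Delta z\|^2\le\langle x_{t+1}-z_t,\Delta z\rangle$, which implies $\|x_{t+1}-z_{t+1}\|\le\|x_{t+1}-z_t\|$. This proves (3.5) at $t+1$.

From (3.5) we get $\|x_t-c\|\le2r$. Before termination we also have $\|q_t\|\le\|d(x_t)\|+2r/h\le\frac32\|d(x_t)\|$, so
$$\tau_t\ge\frac{2\|R(x_t)\|^2}{9\|d(x_t)\|^2}.$$
By Lemma 2.2 the right side is bounded away from zero, and it is at least $2/(9\kappa^2)$ in the Lipschitz case. Since $h_t$ stays positive, $\sum_t\tau_t\le2h$. Both conclusions follow. ∎

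The method uses the cutting game to find a point $c$ to which Proposition 3.2 applies. The weights in Step 3 form an accuracy certificate in the sense of [8].

**Algorithm 3.1**

**Step 0** (Initialization) Choose $p\in(0,2]$. Set $x^0=0$, $\rho=1$ and $j=1$.

**Step 1** (Parameters) Set
$$h=2^j,\quad\theta=j^{-1/2},\quad r=\rho\theta h^{1/2-1/p},\quad\mu=\frac1{50h},\quad\eta=\frac{\mu\theta^2r^2}2,$$
$$Y=X\cap(\rho K+2rB),\qquad f(u)=\mu\Big[\operatorname{dist}^2(u,\rho K)+\frac{\theta r^2}{2\rho^2}\|u\|^2\Big].$$
Set $U=V=Y$ and $\delta=\sqrt\eta$.

**Step 2** (Localization) Solve (2.2) at the $\delta$-center $x$ of $V$. Put $y=\omega(x)$ and $g=d(x)+\nabla f(y)$, and replace $U$ by $\{u\in U:\langle g,y-u\rangle>\eta\}$. If $U=\emptyset$, go to Step 3. Otherwise replace $V$ by $V[x,g/\|g\|]$. If this set is empty, halve $\delta$ and reset $V=Y$. Repeat Step 2.

**Step 3** (Averaging) Let $(x_i,y_i,g_i)$ be the triples produced in Step 2 of this iteration. By Lemma 2.1(i), choose $\nu_i\ge0$ with $\sum_i\nu_i=1$ and
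$$\sum_i\nu_i\langle g_i,y_i-u\rangle\le\eta,\quad\forall u\in Y.\tag{3.6}$$
Put $c=\sum_i\nu_iy_i$.

**Step 4** (Descent) If $\operatorname{dist}(c,\rho K)>r$, call the iteration *null*, double $\rho$ and set $x^j=x^{j-1}$. Otherwise let $x^j$ be the output of (3.4) for $c$, $h$ and $\varepsilon=4r/h$. Set $j:=j+1$ and go to Step 1.

**Theorem 3.1** *Under (H₁)–(H₃), for any localization set $K$ and any $p\in(0,2]$, every iteration of Algorithm 3.1 is finite. At most $\lceil\log_2\rho_*\rceil$ iterations are null, and all the others satisfy*
$$\|R(x^j)\|\le8\rho_*\,2^{-j(1/2+1/p)}.\tag{3.7}$$
*The sequence $\{x^j\}$ converges in norm to a solution of Problem (2.1).*

*Proof* We first show that Step 2 ends. Since $r\le\rho$, we have $Y\subset3\rho B$. As $j/2^j\le1/2$, it follows that
$$\|\nabla f(u)\|\le7\mu r\le\sqrt\eta,\qquad f(u)+\eta\le9\mu r^2,\quad\forall u\in Y.\tag{3.8}$$
Moreover, $\nabla f$ is Lipschitz with constant $3\mu\le1/4$.

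In Step 2 put $a=\|R(x)\|$ and $b=\sqrt\eta$, so that $\|\nabla f(y)\|\le b+a/4$. By Lemma 2.2, each $u$ that remains in $U$ satisfies
$$\langle g,x-u\rangle>a^2-a(b+a/4)+b^2\ge b(a+b)/4.\tag{3.9}$$
The same lemma bounds $\|g\|$ uniformly for $x\in Y$. Hence there is $\delta_*>0$ such that (3.9) always implies $\langle g,x-u\rangle\ge\delta_*\|g\|$.

Each value of $\delta$ is used at most $\operatorname{cut}(Y,\delta)+1$ times. This number is finite, by Proposition 3.1 with exponent $2$ applied to $Y/\rho$ and $\delta/\rho$. Once $\delta\le\delta_*$, the inclusion $U\subset V$ is preserved, so Step 2 ends with no further halving.

Next consider the affine function $\Psi(u)=\sum_i\nu_i\langle d(x_i),y_i-u\rangle$. By (3.6) and convexity of $f$,
$$\Psi(u)+f(c)\le f(u)+\eta,\quad\forall u\in Y.\tag{3.10}$$
Since $d(x_i)\in Ty_i$, monotonicity gives
$$\Psi(z)\ge\langle v,c-z\rangle\quad(v\in Tz),\qquad\Psi(c)=\frac12\sum_{i,l}\nu_i\nu_l\langle d(x_i)-d(x_l),y_i-y_l\rangle\ge0.\tag{3.11}$$

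If $x^*\in X^*\cap\rho K$, then $\Psi(x^*)\ge0$, so $f(c)\le f(x^*)+\eta$. Consequently
$$\operatorname{dist}(c,\rho K)\le r,\qquad\|c\|^2\le\|x^*\|^2+\theta\rho^2.\tag{3.12}$$
No iteration with $\rho\ge\rho_*$ is therefore null. This bounds the number of null iterations and shows that $\rho\le2\rho_*$ throughout.

Consider an iteration that is not null. Let $0<t\le h$ and $z=J_tc$, and suppose that $\|z-c\|\ge r$. The point $u$ of the segment $[c,z]$ at distance $r$ from $c$ lies in $Y$. By (3.11),
$$\Psi(u)\ge\frac r{\|z-c\|}\Psi(z)\ge\frac{r\|z-c\|}t\ge\frac{r^2}h>9\mu r^2.$$
This contradicts (3.8) and (3.10). Hence $\|c-J_tc\|<r$ and $J_tc\in Y$.

Taking $t=h$, Proposition 3.2 shows that Step 4 ends, that (3.7) holds, and that $\|x^j-c\|\le2r$. Taking $t=1$ and $u=J_1c$ in (3.10) gives $\|c-J_1c\|^2\le9\mu r^2$.

For large $j$, no iteration is null and $\rho$ is constant, while $r\to0$ and $\theta\to0$. Write $c^j$ for the point found in Step 3. The sequence $\{c^j\}$ is bounded, $\operatorname{dist}(c^j,\rho K)\to0$, and $c^j-J_1c^j\to0$. The graph of $T$ is sequentially closed in the weak-strong topology. Thus every weak cluster point of $\{c^j\}$ lies in $X^*\cap\rho K$, and this closed convex set is nonempty.

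Let $\bar x$ be its element of least norm. By (3.12), $\limsup\|c^j\|\le\|\bar x\|$. So $\bar x$ is the only weak cluster point, and $c^j\to\bar x$ in norm. Since $\|x^j-c^j\|\to0$, also $x^j\to\bar x$. ∎

**Theorem 3.2** *Suppose in addition that $\Gamma$ is Lipschitz and that (3.1) holds for the chosen $p$. Then the first $j$ iterations solve at most $Cj^52^j$ auxiliary problems, where $C$ depends only on $A$, $p$ and $\kappa$. Hence the last iterate completed within $N$ auxiliary problems has residue*
$$O\Big(\rho_*\big(N^{-1}\ln^5N\big)^{1/2+1/p}\Big)\quad\text{as }N\to\infty.$$

*Proof* In (3.9) we now have $\|g\|\le2\kappa(a+b)$, so we may take $\delta_*=\sqrt\eta/(8\kappa)$. Step 2 therefore uses at most $1+\log_2(16\kappa)$ values of $\delta$, all at least $\sqrt\eta/(16\kappa)$. Since $\sqrt\eta=\theta r/(10\sqrt h)=\rho h^{-1/p}/(10j)$, they satisfy
$$\rho/\delta\le160\kappa jh^{1/p},\qquad r/\delta\le160\kappa\sqrt{jh}.$$
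Apply Proposition 3.1 to $Y/\rho\subset K+(2r/\rho)B$, with $\delta/\rho$ in place of $\delta$. It gives $\operatorname{cut}(Y,\delta)\le Cj^5h$. Step 4 solves at most $9\kappa^2h+1$ auxiliary problems. Summing over the iterations and using (3.7) completes the proof. ∎

For the lower bound we take $X=H$, $\phi=0$, $\Gamma=I$ and $\lambda=1$, so that $R=F$. Let $\mathcal F(K)$ be the class of monotone $\frac12$-Lipschitz mappings $F:H\to H$ with a zero in $K$. Each of them satisfies (H₁)–(H₃), with $\rho_*=1$ and $\kappa=3$. Define
$$\varepsilon_N(K)=\inf\ \sup_{F\in\mathcal F(K)}\|F(\hat x)\|.$$
The infimum is over all deterministic methods that know $K$, evaluate $F$ at $N$ adaptively chosen points of $H$, and return $\hat x$. We use a resisting oracle in the sense of [20].

**Theorem 3.3** *Let $0<s\le1$ and $n=N+1$. If a positive integer $m$ satisfies*
$$\operatorname{fat}(K,s)\ge m\ge n\log_2(256nm/s^2),$$
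*then $\varepsilon_N(K)\ge s/(16\sqrt n)$.*

*Proof* For orthonormal vectors $b_1,\dots,b_n$, define
$$\ell_t(x)=\frac s4-\langle b_t,x\rangle,\qquad M_t=\max\{0,\ell_1,\dots,\ell_t\},\qquad\xi_t=M_t-M_{t-1},$$
with $M_0=0$, and put $F(x)=-\frac14\sum_{t=1}^n\xi_t(x)b_t$.

The functions $\xi_t$ and $M_t-\ell_t$ are nonnegative and have product zero. Writing $\Delta$ for the difference of values at two points, we obtain $\Delta\xi_t\Delta\ell_t\ge\Delta\xi_t\Delta M_t$. Since $M_t=\xi_1+\dots+\xi_t$,
$$\langle\Delta F,\Delta x\rangle=\frac14\sum_t\Delta\xi_t\Delta\ell_t\ge\frac14\sum_t\Delta\xi_t\Delta M_t\ge\frac18\sum_t(\Delta\xi_t)^2=2\|\Delta F\|^2.$$
So $F$ is monotone and $\frac12$-Lipschitz.

Fix a method, and treat its output as an $n$th query. We shall choose $b_t$ after seeing the queries $x_1,\dots,x_t$, so that for some $u\in K$,
$$b_t\perp x_1,\dots,x_t,\qquad\langle b_t,u\rangle\ge s/4,\qquad t=1,\dots,n.\tag{3.13}$$
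This suffices. Indeed, (3.13) gives $F(u)=0$ and $\ell_i(x_t)=s/4$ for all $i\ge t$. Hence $\xi_i(x_t)=0$ for $i>t$, and the answer $F(x_t)$ is determined by $b_1,\dots,b_t$. Finally,
$$\|F(x_n)\|\ge\frac{M_n(x_n)}{4\sqrt n}\ge\frac s{16\sqrt n}.$$

To arrange (3.13), fix an $s$-tree of depth $m$ in $K$. We maintain a set $\mathcal S$ of leaves, initially all $2^m$ of them. In round $t$, extend the current orthonormal basis by at most two vectors to a basis of
$$E_t=\operatorname{span}\{x_1,\dots,x_t,b_1,\dots,b_{t-1}\}.$$
For each new basis vector, divide $[-1,1]$ into at most $8\sqrt n/s$ intervals of length at most $s/(2\sqrt{2n})$. Keep only those leaves of $\mathcal S$ whose coordinate lies in the most populated interval. Afterwards,
$$\|P_{E_t}(u-u')\|\le s/2,\quad\forall u,u'\in\mathcal S.$$

Suppose that $|\mathcal S|\ge2$. Walk down from the root, always entering a subtree that contains at least as many elements of $\mathcal S$ as its sibling. The $m$ subtrees left aside contain $|\mathcal S|-1$ elements in total. So the two subtrees of some node contain subsets $\mathcal S^+,\mathcal S^-\subset\mathcal S$, each of size at least $|\mathcal S|/(2m)$.

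If $g$ is the vector at this node, then $\langle g-P_{E_t}g,u^+-u^-\rangle\ge s/2$ for all $u^\pm\in\mathcal S^\pm$. The unit vector $b$ along $g-P_{E_t}g$ satisfies the same inequality. Therefore either $\langle b,\cdot\rangle\ge s/4$ on $\mathcal S^+$, or $\langle-b,\cdot\rangle\ge s/4$ on $\mathcal S^-$. Take $(b_t,\mathcal S)$ to be $(b,\mathcal S^+)$ or $(-b,\mathcal S^-)$ accordingly.

Each round divides $|\mathcal S|$ by at most $128nm/s^2$. By the assumption on $m$, at least two leaves remain throughout all $n$ rounds. Any leaf remaining at the end satisfies (3.13). ∎

**Corollary 3.1** *For every closed convex set $K$ with $0\in K\subset B$,*
$$\liminf_{N\to\infty}\frac{\ln(1/\varepsilon_N(K))}{\ln N}=\frac12+\frac1{p(K)},$$
*where $1/0=\infty$. If $\operatorname{fat}(K,s)$ is of exact order $s^{-p}$ as $s\downarrow0$, with $p>0$, then $\varepsilon_N(K)$ equals $N^{-1/2-1/p}$ up to logarithmic factors.*

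*Proof* Each auxiliary problem, together with $d(x)$, costs two evaluations of $F$. The upper estimates for $\varepsilon_N(K)$ follow from Theorem 3.2, on letting $p\downarrow p(K)$, or taking $p=2$ if $p(K)=2$.

If $0<q<p(K)$, then $\operatorname{fat}(K,s)\ge s^{-q}$ along a sequence $s\downarrow0$. For small $s$ in this sequence, Theorem 3.3 applies with $m=\lceil s^{-q}\rceil$ and $n=\lfloor s^{-q}/\ln^2(1/s)\rfloor$. The lower limit is therefore at most $1/2+1/q$. Now let $q\uparrow p(K)$.

For the last assertion, use Theorem 3.2 with the given $p$, and Theorem 3.3 with $s=(n\ln^2n)^{-1/p}$ and $m=\operatorname{fat}(K,s)$. ∎

By translation and scaling, Corollary 3.1 holds for every nonempty bounded closed convex set.

**Remark 3.1** The exponent can be estimated by sparse approximation. Fix an orthonormal basis and $a>0$. Suppose that, for all $n$, each $u\in K$ is within $Cn^{-a}$ of a vector with at most $n$ nonzero coordinates. Then $p(K)\le2/(1+2a)$.

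To see this, take an $s$-tree of depth $m\geq 1$, with $s\le1$, and let $n=\lceil s^{-2/(1+2a)}\rceil$. Split a leaf as $u=u'+u''$, where $u'$ keeps its $n$ largest coordinates. Then $\|u''\|\le\min\{1,Cs\sqrt n\}$. At each node, call a coordinate of $g$ large if its modulus exceeds $s/(8\sqrt n)$. There are at most $64n/s^2$ of these.

For each coordinate of $u'$ that becomes large along the path of $u$, record the first such level, its position among the large coordinates there, and its value in $u'$ to within $s/(8\sqrt n)$. Along the path, this record gives $\langle g,u'\rangle$ within $s/4$. Record also a rule from Lemma 2.3 that gives $\langle g,u''\rangle$ within $s/8$. The total error is less than $s/2$, so the records determine the path. Counting them with (2.3) gives $2^m\le(Cm/s)^{Cn}$, and hence $m\le Cn\ln(e/s)$.

**Remark 3.2** Let $X=H=L^2((0,1)^2)$, and let $\phi$ be the total variation. Cohen, et al.$^{[21]}$ proved that the best $n$-term Haar approximation of $u$ has error at most $Cn^{-1/2}\phi(u)$. Hence $p(K_\phi)\le1$. Under (H₁), (H₂) and with a Lipschitz $\Gamma$, Theorem 3.2 gives residue $O(N^{-a})$ for any $a<3/2$.

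In fact $p(K_\phi)=1$. The normalized indicators $\chi_i$ of disjoint closed squares are orthonormal and have variation $4$. The points $\frac1{4n}\sum_{i\le n}\pm\chi_i$ thus form a $\frac1{2n}$-tree of depth $n$ in $K_\phi$. The points $\chi_i/4$ also show that $K_\phi$ is not compact.

## 4 Conclusions

Under (H₁)–(H₃), the auxiliary problem of [2] supports a descent method that converges in norm in any Hilbert space. For a Lipschitz auxiliary mapping, the method attains every residue exponent below $1/2+1/p(K)$, and no deterministic method has a larger exponent on the problems with a solution in $K$.

Three limitations remain. The $\delta$-centers need no evaluations of $F$, but we give no efficient way to compute them. The bounds contain logarithmic factors, which are known to be unnecessary for $K=B$, $\Gamma=I$ and Lipschitz $F$. The lower bound concerns deterministic methods and the whole class of problems with a solution in $K$, so a particular pair $(X,\phi)$ may admit a faster rate.
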